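# Minimax Transfer Regret for Tabular Composite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the composite MDP model of Chai, Chen and Yang (2025), a transition matrix is the sum of a rank-$r$ component and an $s$-sparse component, and a target task differs from a source task in $e$ entries. We ask what the shared components still cost once they are known exactly. For tabular tasks with $A$ actions and no coverage assumption, we show that the minimax regret over $N$ target episodes is
$$\sqrt{\Gamma N},\qquad \Gamma=A(r+s+e)+r\min\{A\sqrt e,\;e\}.$$
This holds up to logarithmic factors and powers of the horizon, after a polynomial burn-in. The number of states enters only through logarithms. General low-rank theory gives the product $A(r+s+e)e$ in place of $\Gamma$. For a fixed action set, our rate is $\sqrt{(r\sqrt e+s+e)N}$, so the term involving the rank grows as the fourth root of the number of changes. The upper bound combines posterior sampling with randomized audits, which certify that a region has not changed without estimating it.

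## 1 Introduction

An agent that transfers a model to a new task must find out where the model has become wrong, and then repair it there. When few entries have changed, repair is cheap. Finding the changes may not be, because a change that creates a better policy can lie in a region that the old policy never visits.

Consider a warehouse robot with an accurate map of last month's floor. A few passages have since been altered. The robot can choose which zone to work in, but its position within a zone depends on random orders. Before trusting its old route it must check every zone. Does checking a zone cost as much as relearning it?

The composite model of Chai, Chen and Yang (2025) makes this question precise. The rank $r$ limits how many regions the agent can steer between, the sparse component adds $s$ individual connections, and $e$ entries change between tasks. With abundant source data, their regret bound is $\tilde O(\sqrt{eH^5N})$, with feature-dependent constants and no dependence on $r$ or $s$. Its proof assumes that the target design matrix is well conditioned, so every change shows up in the data without being sought. For indicator features this requires visiting every state-action pair, which is impossible when there are more pairs than samples.

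We remove that assumption for indicator features and determine how $r$ and $s$ return. Our contributions are as follows.

- **The minimax rate.** We prove upper and lower bounds that match jointly in $r,s,e,A$ and $N$. The sparse component is never multiplied by $e$. The rank is multiplied by $A+\min\{A\sqrt e,e\}$.
- **Audits.** We give a sampling scheme that tests for changes at essentially the regret of the policies it audits.
- **A stability lemma for posterior sampling.** It turns a guarantee for a fixed distribution over policies into an online guarantee, using $\tilde O(H^2)$ rounds whatever the size of the model class.

### 1.1 Related Work

**Transfer RL.** Jiang (2018) studied simulators that are wrong at a few state-action pairs. He showed that this alone does not remove the dependence on the number of states, and gave positive results under further conditions on the errors. Feng, Yin and Yang (2019) and Wu et al. (2026) assume known bounds on the size of the shift. Wagenmaker et al. (2024) transfer exploratory policies between low-rank MDPs, and Chen et al. (2026) learn a one-step Bellman correction. Our changes may have any size, sign and location.

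**Single-task RL under structured MDPs.** Our target has rank at most $d=r+s+e$ and lies in a class with log-covering number $\tilde O(e)$. For a fixed horizon, the coverability analysis of Xie et al. (2023) therefore gives regret $\tilde O(\sqrt{AdeN})$. Huang and Cheng (2026) obtain the corresponding PAC rate with sharp horizon dependence. They also prove that the product of rank, actions and entropy is necessary for general model classes. We improve on this product polynomially for composite transfer.

**Testing versus learning.** Testing often needs only the square root of the number of parameters (Ingster and Suslina, 2003; Paninski, 2008). Foster, Krishnamurthy and Luo (2019) use this for model selection in contextual bandits. The closest antecedent of our $A\sqrt e$ term is Kong, Valiant and Brunskill (2020). They estimate the optimal value of a $d$-dimensional Gaussian contextual bandit from $\tilde O(A\sqrt d/\epsilon^2)$ samples and prove a nearly matching lower bound for adaptive sampling. In these works the learner cannot influence the contexts. Our learner chooses among overlapping state distributions, reaches them through uncertain dynamics, and pays regret for each test.

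**Tools.** We use posterior sampling (Osband, Russo and Van Roy, 2013), minimax duality as in Bubeck et al. (2015), and a coarse reference value function as in Zhang, Zhou and Ji (2020). Lemma 2 is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Batched posterior sampling for bandits was studied by Karbasi, Mirrokni and Shadravan (2021).

## 2 Problem Formulation

**Episodic MDPs.** There are $q$ states, $A\ge2$ actions and $p=qA$ state-action pairs $z=(x,a)$. A kernel $P$ is a $p\times q$ stochastic matrix with rows $P_z=P(\cdot\mid z)$. An episode starts at $x_1\sim\mu$ and produces $z_h=(x_h,a_h)$ and $x_{h+1}\sim P_{z_h}$ for $h=1,\dots,H$. The initial law $\mu$ and the reward $R(z)\in[0,1]$ are known.

A policy $\pi$ maps each step and state to an action. We write $V_h^{P,\pi}$ and $V_h^{P,*}$ for its value function and the optimal one, and drop the subscript for the expected return from $\mu$. For each $P$, fix a policy $\pi_P$ that is optimal from every step and state. A learner may randomize and may switch policies within an episode. Its regret is $NV^{P,*}$ minus its expected total reward.

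**Composite MDPs.** We take the model of Chai, Chen and Yang with indicator features, so that the core matrix is the kernel itself.

**Definition 1.** Let $r,e\ge1$ and $s\ge0$. A source kernel $P^0$ is *$(r,s)$-composite* if $P^0=L+S$ with $\operatorname{rank}L\le r$ and $\|S\|_0\le s$. Its possible targets are
$$\mathcal M=\{\text{kernels }P:\ \|P-P^0\|_0\le e\}.$$

The learner knows $P^0$ and $e$. The minimax transfer regret is
$$\mathfrak R_N=\sup_{P^0,R,\mu}\ \inf_{\text{learner}}\ \sup_{P\in\mathcal M}\ \mathrm{Regret}(N),$$
where $P^0$ ranges over $(r,s)$-composite kernels.

**Remark 1.** A known source is the limit of unlimited source data, so our lower bound holds for every source sample size. We do not assume incoherence, since the learner never needs to separate $L$ from $S$.

## 3 Transition Transfer without Coverage

There are finitely many deterministic learners for $N$ episodes, and a randomized learner is a mixture of them. By the minimax theorem, it suffices to bound the Bayes regret uniformly over finitely supported priors on $\mathcal M$. Fix such a prior and let $P^*$ be the target drawn from it.

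### 3.1 Audited Posterior Sampling

Let $\iota=\lceil C_0\log(pHN)\rceil$ for a large universal constant $C_0$, and let $K=2H^2\iota$. Round $k=0,1,\dots$ has scale $T=T_k=2^{\lfloor k/K\rfloor}$.

Let $\rho=\rho_k$ be the posterior law of $\pi_{P^*}$ at the start of the round. A *$\rho$-episode* draws a fresh policy from $\rho$ and follows it. Write $\lambda_h^Q(z)$ and $\lambda_h^Q(x)$ for its step-$h$ occupancy probabilities under a kernel $Q$. Each round has three steps. Whenever a kernel must be chosen from an empty set, we use $P^0$.

**Step I (calibration).** Maintain a shrinking set $\mathcal D$, initially $\mathcal M$. After each episode, let $\ell_z$ count the transitions from $z$ seen in this step. Delete every kernel having an entry, in some row $z$, farther than $\sqrt{\iota/\ell_z}$ from its empirical frequency.

Call a state $y$ *heavy* if $\max_zP^0(y\mid z)>e^{-3}$. Call $y$ *settled at step $h$* if
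$$\mathbb E^{Q,\pi}\Big[\sum_{j\ge h}\|Q_{z_j}-Q'_{z_j}\|_1\ \Big|\ x_h=y\Big]\le\frac1e\quad\text{for all }\pi\text{ and all }Q,Q'\in\mathcal D.\tag{1}$$
Run $T$ $\rho$-episodes. When an episode first meets an unsettled heavy state, switch to a policy witnessing the failure of (1).

At the end, let $U_h$ be the set of states unsettled at step $h$, with $U_{H+1}=\emptyset$. Choose $Q^\circ\in\mathcal D$ and define the test functions
$$f_{h,1}=V^{Q^\circ,*}_{h+1}/H,\qquad f_{h,2}=\mathbf 1_{U_{h+1}}.$$

**Step II (pilot).** A step-$h$ sample of size $t$ with empirical law $\hat p$ *fits* $Q_z$ if
$$\max_y\big|\sqrt{\hat p(y)}-\sqrt{Q_z(y)}\big|\le\sqrt{\iota/t}\quad\text{and}\quad\max_{i=1,2}|(\hat p-Q_z)f_{h,i}|\le\sqrt{\iota/t}.$$
Run $T$ more $\rho$-episodes, with visit counts $c_h$. Call $Q\in\mathcal M$ *pilot-consistent* if the transitions observed from each $(h,z)$ fit $Q_z$ and, for all steps, states and pairs,
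$$c_h\le2T\lambda_h^Q+\iota,\qquad T\lambda_h^Q\le2c_h+\iota.\tag{2}$$
Choose a pilot-consistent $\hat P$ and write $\hat\lambda=\lambda^{\hat P}$. At step $h$, put
$$\nu_z=T\hat\lambda_h(z),\qquad n_x=T\hat\lambda_h(x).$$
Call $x$ *open* if $n_x\ge8\iota$ and $c_h(x)\ge n_x/4$.

**Step III (audit).** For each $h$ and each level $t\in\{1,2,4,\dots,T\}$:

1. Independently select each pair $z=(x,a)$ with $x$ open and $t\le n_x$, with probability $\min\{1,\nu_z/t\}$. A selected pair requests two samples of size $t$.
2. Run $32\iota T$ $\rho$-episodes. If some pair $z=(x_h,a)$ has an unserved request, serve one transition of it. To do so, switch at step $h$ to a policy drawn from $\rho$ conditioned on $z_h=z$ under $\hat P$.

### 3.2 Regret Analysis of Audited Posterior Sampling

Here $\tilde O$ hides a fixed power of $\log(pHN)$. Put
$$\Gamma=A(r+s+e)+r\min\{A\sqrt e,e\},\qquad\Xi=H^4Ae^4(re^3+s).$$

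**Lemma 1 (Posterior Policy Error).** For $k\ge K$,
$$\mathbb E\,\mathbb E_{\pi\sim\rho_k}\big[V^{P^*,*}-V^{P^*,\pi}\big]\le\tilde O\Big(H^4\sqrt{\Gamma/T_k}+H^3e^3\,\Xi/T_k\Big).$$

**Theorem 1 (Regret Upper Bound).** For all $N$,
$$\mathfrak R_N\le\tilde O\Big(\sqrt{H^{11}\,\Gamma N}+H^{10}Ae^7(re^3+s)\Big).$$

**Remark 2.** The leading term has three regimes.

| Actions | Order of $\Gamma$ |
|---|---|
| $A\le\sqrt e$ | $A(r\sqrt e+s+e)$ |
| $\sqrt e\le A\le e$ | $re+A(s+e)$ |
| $A\ge e$ | $A(r+s+e)$ |

The general product $A(r+s+e)e$ is larger by a factor of order at least $\sqrt e$ in every regime, and of order $e$ in the last.

### 3.3 Challenges and Proof Sketch

First, a policy may play each of many actions too rarely to test any of them. The audit concentrates the same expected number of samples on a few random pairs. If a change is large enough to be seen in one pair, the number of detections estimates the number of changed pairs. Otherwise, we add products of two independent centered scores across pairs. The noise in this sum grows only as the square root of the number of audited pairs.

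Second, a row has many entries, and testing the whole row is too expensive. Step I reduces the task to two scalar tests and a remainder that is smaller by a factor $\sqrt e$.

Third, an audit is informative only about policies resembling those that generated it, and the next posterior depends on its outcome. The posterior probability that the optimal policy agrees with a given trajectory is a martingale, and it rarely jumps upward. Thus, along every optimal trajectory, at least half of the last $K$ audits apply.

## 4 A Matching Lower Bound

### 4.1 Regret Analysis

**Theorem 2 (Regret Lower Bound).** There are universal constants $c,C>0$ with the following property. If $r\ge10$, $e\ge2$, $q\ge C(re+s)$, $H\ge2\log_A(r+s)+6$ and $N\ge C(\Gamma+re\log e)$, then
$$\mathfrak R_N\ge cH\sqrt{\Gamma N}.$$

**Remark 3.** Theorems 1 and 2 match, up to logarithms and powers of $H$, once $N$ exceeds a polynomial in $H,A,r,s,e$. This range includes $p,q\gg N$.

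### 4.2 Challenges and Proof Sketch

The terms $A(r+s)$ and $Ae$ come from ordinary bandit problems. For the remaining term, we build order $r$ branches, each leading to a uniformly random one of $e/2$ private states. In one branch, every state has one action whose success probability changes by $\pm\epsilon$.

Random signs remove the first-order signal. The difficulty is to control the second-order signal when actions are chosen adaptively. We do this by a recursion for likelihood ratios. It shows that ruling out a branch takes order $\min\{A\sqrt e,e\}/\epsilon^2$ visits.

## 5 Discussion

A perfectly known low-rank component still costs regret, because it determines how many regions must be checked for changes. Each check costs less than relearning the region.

Our bounds do not determine the dependence on $H$ or the shortest burn-in. The learner obtained by duality is not claimed to be computationally efficient. The hard instances need not be incoherent, so incoherence may permit a smaller rate. The corresponding problem with a finite source sample also remains open.

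---

# Supplementary Material

**Notation.** The letter $e$ always denotes the number of changes, and $\lesssim$ hides universal constants. Let $\zeta=(pHN)^{-10}$ and $v_-=\max\{-v,0\}$. Every round that starts within $N$ episodes has $T\le N$.

We add a dummy pair $z_0=\circ$, with $Q_\circ=\mu$ and $\lambda_0^Q(\circ)=1$ for every kernel $Q$. For a partial trajectory $\tau_h=(z_1,\dots,z_h)$, a policy *agrees* with $\tau_h$ if it plays $a_j$ at $(j,x_j)$ for all $j\le h$. We write $\rho(\tau_h)$ for the probability that $\pi\sim\rho$ agrees with $\tau_h$.

We use the standard identity that an episode's regret is the expected sum of the nonnegative gaps $V_h^{P,*}(x_h)-R(z_h)-P_{z_h}V_{h+1}^{P,*}$.

## A Regret Analysis of Audited Posterior Sampling

Sections A.1–A.4 concern a single round. We drop $h$ from $f_{h,i}$ when it is fixed.

### A.1 Preliminary bounds

**Lemma 2.** For $Q\in\mathcal M$, let $J(Q)$ be the set of columns in which $Q$ differs from $L$. Then $|J(Q)|\le s+e$ and, with $0/0=0$,
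$$\sum_{x\notin J(Q)}\max_zQ(x\mid z)\le r,\qquad\sum_{z'}\lambda^Q_{h-1}(z')\max_{x\notin J(Q)}\frac{Q(x\mid z')}{\lambda_h^Q(x)}\le r.$$

*Proof.* Consider finitely many nonnegative functions that span a space of dimension at most $r$ and each have integral at most one. Choose from them a basis of maximal absolute determinant. By Cramer's rule, every function has coefficients in $[-1,1]$ in this basis. Their pointwise maximum is therefore at most the sum of the basis functions, and has integral at most $r$.

Apply this to the rows of $Q$ restricted to $J(Q)^c$, under counting measure. Then apply it to the columns $Q(x\mid\cdot)/\lambda_h^Q(x)$, $x\notin J(Q)$, under $\lambda^Q_{h-1}$. For $h=1$, the second sum is at most one. ∎

Since $|J(P^0)|\le s$, there are at most $re^3+s$ heavy states.

For a difference $v$ of two distributions, define
$$\varphi_1(v)=|vf_1|,\qquad\varphi_2(v)=|vf_2|,\qquad\varphi_3(v)=\sum_{y\in U_{h+1}}v_-(y)+\frac{\|v\|_1}e.$$
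Define also the norm
$$\|v\|_{(h)}=|vf_1|+\sum_{y\in U_{h+1}}|v(y)|+\frac{\|v\|_1}e.$$
It satisfies $\|v\|_{(h)}\le\varphi_1(v)+\varphi_2(v)+2\varphi_3(v)$ and $\|v\|_{(h)}\le3\|v\|_1\le6$.

Call $z$ *exposed for $P$* if $P(y\mid z)>e^{-3}$ for some heavy $y\in U_{h+1}$.

**Lemma 3.** Let $P,Q\in\mathcal M$ and $e_z=\|P_z-P^0_z\|_0$.

(a) Suppose that $z$ is not exposed for $P$ and a sample of size $t$ fits both $P_z$ and $Q_z$. Then $v=Q_z-P_z$ satisfies
$$\varphi_1(v),\ \varphi_2(v)\le2\sqrt{\iota/t},\qquad\varphi_3(v)\le\big(20/\sqrt e+4\sqrt{e_z}\big)\sqrt{\iota/t}.$$

(b) If $P$ and $Q$ are pilot-consistent, then $\sum_z\lambda_h^Q(z)\|P_z-Q_z\|_1\lesssim\sqrt{e\iota/T}$. The joint laws of the policy and trajectory of a $\rho$-episode under $P$ and $Q$ are within $O(H\sqrt{e\iota/T})$ in total variation.

*Proof.* Any sample fitting both rows gives $v_-(y)\le4\sqrt{P_z(y)\iota/t}$. By Cauchy–Schwarz,
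$$\|v\|_1=2\sum_yv_-(y)\le8\sqrt{\|v\|_0\,\iota/t}.\tag{3}$$

In (a), the first bound follows from the definition of fitting. The vector $v$ has at most $2e$ nonzero entries. Also, $P_z(y)\le e^{-3}$ for all but at most $e_z$ states $y\in U_{h+1}$. Hence
$$\sum_{y\in U_{h+1}}v_-(y)\le4\big(2e\cdot e^{-3/2}+\sqrt{e_z}\big)\sqrt{\iota/t}.$$
Adding (3) divided by $e$ proves (a).

For (b), let $b_z=\|P_z-Q_z\|_0$, so that $\sum_zb_z\le2e$. By (3), the bound $\|v\|_1\le2$, and (2),
$$\|P_z-Q_z\|_1\lesssim\sqrt{\frac{b_z\iota}{c_h(z)+\iota}}\lesssim\sqrt{\frac{b_z\iota}{T\lambda_h^Q(z)}}.$$
Cauchy–Schwarz gives the first claim. Coupling the trajectories one step at a time gives the second. ∎

### A.2 Confidence region

The region in this subsection is used only in the analysis. Call a number *dyadic* if it is a power of two in $[1/(2pT),4T]$. There are $O(\iota)$ such numbers.

Fix $h$, a preceding pair $z'$, and dyadic $w,\nu,n$ with $1\le n\le T$ and $\nu\le n$. The *block* $G=G(z',w,n,\nu)$ consists of the pairs $z=(x,a)$ such that $x$ is open, $x\notin J(\hat P)$, $z$ is not exposed for $P^0$, and
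$$\hat P(x\mid z')\in[w,2w),\qquad n_x\in[n,2n),\qquad\nu_z\in[\nu,2\nu).$$
Blocks are determined before Step III, and $|G|\le A/w$. For $i\in\{1,2,3\}$ and dyadic $\delta\le4$, let
$$G_{i,\delta}(Q)=\{z\in G:\ \varphi_i(Q_z-P_z^0)\ge\delta\}.$$

Let $\gamma=\frac12\sqrt{n/\iota}$, and let $\chi$ clip a number to $[-1,1]$. For $i\in\{1,2\}$, the *score* of a size-$n$ sample from $z$ is $\chi(\gamma(\hat p-P_z^0)f_i)$. Let $m_z(Q)$ be its mean under $Q_z$.

Let $X_{G,i}$ be the sum, over pairs of $G$ selected at level $n$, of the product of their two scores. If the requested samples are drawn from $Q$, its mean is
$$M_{G,i}(Q)=\sum_{z\in G}\min\{1,\nu_z/n\}\,m_z(Q)^2.$$

The confidence region $\mathcal C$ consists of those $Q\in\mathcal M$ for which the following hold, for all steps, blocks and indices.

- **(C1)** $Q$ belongs to the final set $\mathcal D$ and is pilot-consistent.
- **(C2)** Every request is served, and every audit sample from a pair $z$ fits $Q_z$.
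- **(C3)** For each level $t\le n$,
$$|G_{i,\delta}(Q)|\min\{1,\nu/t\}\le2\,\#\{z\in G_{i,\delta}(Q)\text{ selected at level }t\}+\iota.$$
- **(C4)** For $i\in\{1,2\}$, $\ |X_{G,i}-M_{G,i}(Q)|\le\iota\big(1+\sqrt{|G|\nu/n}\big)$.

**Lemma 4.** For any true kernel $P\in\mathcal M$ and any history before the round, $\Pr(P\notin\mathcal C)\le\zeta$.

*Proof.* There are polynomially many inequalities in $p,H,N$, so it suffices to show that each fails with probability $O(\exp(-c\iota))$.

Membership in $\mathcal D$, fitting and (2) follow from the Hoeffding and Chernoff bounds, with a union bound over sample sizes. For the square-root condition, use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

Condition on Steps I and II. Draw all selections and all requested samples in advance, and reveal the samples as they are served. Then (C3) is a Chernoff bound. Condition (C4) is Bernstein's inequality for independent terms in $[-1,1]$ with total variance at most $2|G|\nu/n$.

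It remains to check service. At an open state $x$, at most $2n_x/t+\iota/4$ pairs are selected at level $t$, except with probability $\exp(-c\iota)$. They request at most $\iota n_x$ transitions. By openness and (2), $T\lambda_h^P(x)\ge n_x/16$. The audit episodes are unmodified until they reach step $h$, so their number of visits to $x$ is binomial with mean at least $2\iota n_x$. A final Chernoff bound completes the proof. ∎

### A.3 The cost of one round

Let $u(P)$ be the probability that a $\rho$-episode under $P$ has a heavy state $x_h\in U_h$ for some $h$.

**Lemma 5.** For any true kernel $P$, the expected number of switches in Step I is $\tilde O(\Xi)$, and $\mathbb E\,u(P)\le\tilde O(\Xi/T)$.

*Proof.* Put $W(x)=1$ for heavy $x$ and $W(x)=\max_zP(x\mid z)$ otherwise. By Lemma 2, $\sum_xW(x)\lesssim re^3+s$.

Suppose that $P\in\mathcal D$ and an episode switches at $(h,y)$, with witnesses $\pi,Q,Q'$. Let $d_j$, $j\ge h$, be the subsequent occupancies under $(P,\pi)$. Then $d_j(x,a)\le W(x)$.

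The sum in (1) lies in $[0,2H]$. Changing the trajectory law from $Q$ to $P$ and using the triangle inequality gives
$$\frac1e\le(H+2)\max_{Q''\in\{Q,Q'\}}\sum_{j\ge h}\sum_zd_j(z)\|Q''_z-P_z\|_1.$$
Each $Q''$ differs from $P$ in at most $2e$ entries. An entry in row $z$ differs by at most $2\sqrt{\iota/(\ell_z\vee1)}$. Therefore
$$\frac1e\lesssim He\sqrt\iota\,\sum_{j\ge h}\max_z\frac{d_j(z)}{\sqrt{\ell_z\vee1}}.$$
Squaring and using $d_j(x,a)\le W(x)$ yields
$$1\lesssim H^3e^4\iota\ \mathbb E^{P,\pi}\Big[\sum_{j\ge h}\frac{W(x_j)}{\ell_{z_j}\vee1}\ \Big|\ x_h=y\Big].$$

Counts are updated after each episode. The sum of $1/(\ell_z\vee1)$ over all visits to a fixed $z$ is thus $O(H+\iota)$. Summing over switches, and charging $T\zeta$ for the event that $P$ leaves $\mathcal D$, proves the first claim.

The unsettled sets shrink over time. Hence the conditional switching probability of every episode is at least $u(P)$, which proves the second claim. ∎

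**Lemma 6.** Let $\Delta=\mathbb E_{\pi\sim\rho}[V^{P,*}-V^{P,\pi}]$. The expected regret of the round under $P$ is
$$\tilde O\big(HT\Delta+H\Xi+H^3\sqrt{eT}\big).$$

*Proof.* The round has $\tilde O(HT)$ episodes. In each, the gaps incurred before any switch have expected sum at most $\Delta$. Switches in Step I add $\tilde O(H\Xi)$.

Fix an audit step $h$ and level $t$. Let $F=V_h^{P,*}(x_h)-V_h^{P,\pi}(x_h)\in[0,H]$. Its mean in a $\rho$-episode under $P$ is at most $\Delta$. Let $\hat{\mathbb E}$ denote expectation for a $\rho$-episode under $\hat P$.

Serving $z$ adds regret $\hat{\mathbb E}[F\mid z_h=z]$, and $z$ requests at most $2\nu_z$ transitions in expectation. The total addition is therefore at most $2T\hat{\mathbb E}F$. When $P$ is pilot-consistent, Lemma 3(b) bounds this by $2T\Delta+O(H^2\sqrt{e\iota T})$. The other case has probability at most $\zeta$. Sum over $h$ and $t$. ∎

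### A.4 One-step bound

The next lemma is deterministic given the data of the round.

**Lemma 7.** Let $\rho'$ be any distribution over policies. Let $\mathcal E_h$ be the event that $\rho'(\tau_j)\le16\rho(\tau_j)$ for all $j\le h$. For every $P\in\mathcal C$,
$$\mathbb E_{\pi\sim\rho'}\ \sup_{Q\in\mathcal C}\ \mathbb E^{\hat P,\pi}\Big[\mathbf 1_{\mathcal E_h}\|Q_{z_h}-\hat P_{z_h}\|_{(h)}\Big]\le\tilde O\Big(H\sqrt{\Gamma/T}+re/T+e^3u(P)\Big).$$

*Proof.* Fix any assignment $\pi\mapsto Q^\pi\in\mathcal C$. Probabilities below refer to drawing $\pi\sim\rho'$ and running it under $\hat P$. The probability of $\tau_j$ is $\rho'(\tau_j)$ times a factor depending only on $\mu$ and $\hat P$. Hence
$$\Pr(\mathcal E_j,\ z_j=z)\le16\hat\lambda_j(z).\tag{4}$$

By (4) and Lemma 3(b), replacing $\hat P$ by $P$ inside the norm costs $O(\sqrt{e\iota/T})$. We therefore bound the error $\|Q^\pi_{z_h}-P_{z_h}\|_{(h)}\le6$ on $\mathcal E_h$. Let $B=\{z:P_z\ne P_z^0\}$ and $J=J(\hat P)$.

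*Part 1: discarded cases.* Let $\eta=\|\hat\lambda_h-\lambda_h^P\|_1\lesssim H\sqrt{e\iota/T}$. We discard four cases.

- Pairs exposed for $P$ have $\lambda_h^P$-mass at most $e^3u(P)$, and thus $\hat\lambda_h$-mass at most $e^3u(P)+\eta$.
- A state with $n_x\ge8\iota$ that is not open has $\lambda_h^P(x)\le\frac58\hat\lambda_h(x)$, by (2). Such states have $\hat\lambda_h$-mass at most $3\eta$.
- Pairs with $\nu_z<1/p$ have $\hat\lambda_h$-mass at most $1/T$.
- The event $\hat P(x_h\mid z_{h-1})<1/(pT)$ has probability at most $1/T$.

By (4), their contribution is within the claimed bound.

*Part 2: pairs with $z\in B$ or $x\in J$.* If $\nu_z\ge8\iota$, then $x$ is open, and $z$ is selected with certainty at the largest level $t\le\nu_z$. By (C2) and Lemma 3(a), its error is $O(\sqrt{(1+e_z)\iota/\nu_z})$. This bound is trivial when $\nu_z<8\iota$.

The sum of $1+e_z$ over these pairs is at most $A(s+e)+2e$. By (4) and Cauchy–Schwarz, they contribute $O(\sqrt{A(s+e)\iota/T})$.

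*Part 3: rare states.* From now on $z\notin B$ and $x\notin J$. In particular $P_z=P^0_z$, so for a given $\pi$ the error is nonzero at no more than $e$ states. By (4) and Lemma 2, the states with $n_x<8\iota$ contribute at most a constant times
$$e\sum_{z'}\hat\lambda_{h-1}(z')\max_{x\notin J,\ n_x<8\iota}\hat P(x\mid z')\le\frac{8re\iota}T.$$

*Part 4: blocks.* Every remaining $z_h$ lies in a block with $z'=z_{h-1}$. Fix $w,n,\nu,i,\delta$, write $G(z')$ for the corresponding block, and set
$$\alpha=\Pr\Big(\mathcal E_h,\ z_h\in G(z_{h-1})_{i,\delta}(Q^\pi)\setminus B\Big).$$
It suffices to prove
$$\alpha^2\delta^2\lesssim\iota^2\,\Gamma/T.\tag{5}$$
Indeed, the remaining contribution is at most $O(1/T)$ plus a constant times the sum of $\alpha\delta$ over the $O(\iota^4)$ choices of indices.

At most $T/n$ states have $n_x\ge n$. Each has $A$ actions, and each relevant pair has $\hat\lambda_h$-mass at most $2\nu/T$. Moreover, $Q^\pi$ changes at most $e$ rows, and each state of $G(z_{h-1})$ is reached with conditional probability at most $2w$. These two observations give
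$$\alpha\le32A\nu/n,\qquad\alpha\le2we.\tag{6}$$

Let $\kappa(z')=\max_{Q\in\mathcal C}|G(z')_{i,\delta}(Q)|\le e$, and let $\langle\cdot\rangle$ denote the average over $z'\sim\hat\lambda_{h-1}$. Conditioning on $\pi$ and $\tau_{h-1}$, and applying (4) at step $h-1$, gives
$$\alpha\le32w\langle\kappa\rangle.\tag{7}$$

Every state of $G(z')$ satisfies $w\le\hat P(x\mid z')$ and $\hat\lambda_h(x)\le2n/T$. Lemma 2 and $|B|\le e$ therefore give, respectively,
$$w\langle\mathbf 1_{G\ne\emptyset}\rangle\le\frac{2nr}T,\qquad w\langle|G\cap B|\rangle\le\frac{2ne}T.\tag{8}$$

Put $\sigma_1=\sigma_2=1$ and $\sigma_3=1/\sqrt e$. Let $t$ be the smallest element of $\{1,2,4,\dots\}$ exceeding $400\sigma_i^2\iota/\delta^2$. Then $t\lesssim\iota/\delta^2$.

**Case 1: $t\le n$.** Suppose $z\in G\setminus B$ is selected at level $t$. By (C2) and Lemma 3(a) with $e_z=0$, every $Q\in\mathcal C$ has $\varphi_i(Q_z-P_z^0)<\delta$. Thus all selected pairs of $G_{i,\delta}(Q)$ lie in $B$.

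If $t\le\nu$, every pair of $G$ is selected, so $\alpha=0$. Otherwise (C3) gives
$$\kappa\lesssim\frac{\iota^2}{\nu\delta^2}\big(|G\cap B|+\mathbf 1_{G\ne\emptyset}\big).$$
By (7) and (8), $\alpha\lesssim\iota^2n(e+r)/(\nu\delta^2T)$. Multiplying by the first bound in (6) gives $\alpha^2\delta^2\lesssim\iota^2A(e+r)/T$, as required.

**Case 2: $t>n$.** Now $n\le400\sigma_i^2\iota/\delta^2$. Using $\kappa\le e\mathbf 1_{G\ne\emptyset}$ in (7) gives
$$\alpha^2\delta^2\le\alpha\delta^2\lesssim\frac{\sigma_i^2\,re\,\iota}T.\tag{9}$$
For $i=3$, this proves (5). For $i\in\{1,2\}$, we obtain a second bound from the scores.

Write a score as $\chi(\gamma\theta+\gamma\xi)$, where $\theta=(Q_z-P_z^0)f_i$. The noise $\xi$ is centered and lies in $[-1,1]$. By Hoeffding's inequality, each of the events $\gamma\xi>1/2$ and $\gamma\xi<-1/2$ has probability at most $\exp(-2\iota)$.

If $\theta=0$, it follows that $|m_z(Q)|\le2\gamma\exp(-2\iota)$. Therefore
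$$M_{G,i}(P)\le|G\cap B|+1.$$
If $\theta\ge\delta$, put $b=\gamma\delta/20$, which is at most $1/2$ in this case. Monotonicity of $\chi$ and the inequality $\chi(y)\ge y-(y-1)_+$ give
$$m_z(Q)\ge\mathbb E\chi(b+\gamma\xi)\ge b-\gamma\exp(-2\iota)\ge\gamma\delta/40.$$
The case $\theta\le-\delta$ is symmetric. Hence
$$M_{G,i}(Q)\gtrsim|G_{i,\delta}(Q)|\,\nu\delta^2/\iota.$$

Both $P$ and $Q$ satisfy (C4), and $|G|\le A/w$. Comparing their means gives
$$\kappa\lesssim\frac{\iota^2}{\nu\delta^2}\bigg(|G\cap B|+\mathbf 1_{G\ne\emptyset}\Big(1+\sqrt{\frac{A\nu}{wn}}\Big)\bigg).$$
By (7) and (8),
$$\alpha\delta^2\lesssim\frac{\iota^2n}{\nu T}\bigg(e+r+r\sqrt{\frac{A\nu}{wn}}\bigg).$$
Multiply by $\alpha$. For the terms $e+r$, use the first bound in (6). For the last term, use the geometric mean of both bounds, $\alpha\le8\sqrt{A\nu we/n}$. All of $w,n,\nu$ cancel, leaving
$$\alpha^2\delta^2\lesssim\frac{\iota^2}T\big(A(e+r)+rA\sqrt e\big).$$
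Taking the smaller of this bound and (9) proves (5). ∎

### A.5 Stability of the posterior

Let $\mathcal F_k$ be the history before round $k$, including the learner's randomness. Write $\pi^*=\pi_{P^*}$. Let $\mathcal E_h^j$ be the event of Lemma 7 for $\rho=\rho_j$ and $\rho'=\rho_{j+1}$.

**Lemma 8.** Fix $k\ge K$. With probability at least $1-\zeta$, every trajectory with which $\pi^*$ agrees belongs to $\mathcal E_H^j$ for at least half of the rounds $j\in\{k-K,\dots,k-1\}$.

*Proof.* Fix a partial trajectory $\tau$. The sequence $\rho_j(\tau)$ is a martingale in $[0,1]$. Let $I_k$ count the rounds $j<k$ with $\rho_{j+1}(\tau)>16\rho_j(\tau)$. For all $y\ge0$,
$$\sqrt y\;2^{\mathbf 1\{y>16\}}\le(1+y)/2.$$
Applying this to successive ratios shows that $\sqrt{\rho_k(\tau)}\,2^{I_k}$ is a supermartingale. Thus
$$\mathbb E\big[\mathbf 1\{\pi^*\text{ agrees with }\tau\}\,2^{I_k}\big]=\mathbb E\big[\rho_k(\tau)\,2^{I_k}\big]\le1.$$

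There are at most $2p^H$ partial trajectories. Except with probability $2p^H2^{-H\iota}\le\zeta$, all those with which $\pi^*$ agrees have $I_k<H\iota$. A full trajectory has $H$ prefixes, so it fails $\mathcal E_H^j$ in fewer than $H^2\iota=K/2$ rounds. ∎

### A.6 Regret decomposition

**Proof of Lemma 1.** Let $\tilde P$ be an independent draw from the posterior given $\mathcal F_k$. Define
$$g_h(z)=\big|(P_z^*-\tilde P_z)V_{h+1}^{\tilde P,\pi^*}\big|\le\tfrac H2\|P_z^*-\tilde P_z\|_1.$$
The kernels $P^*$ and $\tilde P$ are exchangeable, so the quantity to be bounded equals $\mathbb E[V^{P^*,\pi^*}-V^{\tilde P,\pi^*}]$. By telescoping the Bellman equations and applying Lemma 8, it is at most
$$\frac2K\sum_{j=k-K}^{k-1}\mathbb E\,\Phi_j+H^2\zeta,\qquad\Phi_j=\mathbb E^{P^*,\pi^*}\sum_h\mathbf 1_{\mathcal E_h^j}\,g_h(z_h).\tag{10}$$

Fix $j$, and take $\mathcal C,\hat P,U_h,Q^\circ$ and the norms from round $j$. The pairs $(\tilde P,\mathcal F_{j+1})$ and $(P^*,\mathcal F_{j+1})$ have the same law. By Lemma 4, both kernels lie in $\mathcal C$ except with probability $2\zeta$. Suppose that they do.

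At a state settled at step $h+1$, (1) shows that $V_{h+1}^{\tilde P,\pi^*}$ and $V_{h+1}^{Q^\circ,*}$ are each within $H/e$ of $V_{h+1}^{P^*,*}$. At any other state, they differ from each other by at most $H$. Hence
$$g_h(z)\le2H\|P_z^*-\tilde P_z\|_{(h)}.$$
Also, starting from $x_{h+1}=y$ under $(P^*,\pi^*)$, the expected sum of the remaining $g$'s is at most $H/e$ if $y$ is settled. It is at most $H^2$ otherwise.

Couple the trajectories of $\pi^*$ under $P^*$ and $\hat P$ maximally at each step until they separate. From a common pair $z_h$, they separate with the first trajectory landing at $y$ with probability $(P^*_{z_h}-\hat P_{z_h})_+(y)$. The events $\mathcal E_h^j$ decrease in $h$. Splitting the sum at the separation time therefore gives
$$\Phi_j\le\sum_h\mathbb E^{\hat P,\pi^*}\Big[\mathbf 1_{\mathcal E_h^j}\Big(2H\|P^*_{z_h}-\tilde P_{z_h}\|_{(h)}+H^2\|P^*_{z_h}-\hat P_{z_h}\|_{(h)}\Big)\Big].$$
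By the triangle inequality,
$$\Phi_j\le5H^2\sum_h\sup_{Q\in\mathcal C}\mathbb E^{\hat P,\pi^*}\Big[\mathbf 1_{\mathcal E_h^j}\|Q_{z_h}-\hat P_{z_h}\|_{(h)}\Big].$$

The right side, taken as zero when $\mathcal C$ is empty, depends only on $\mathcal F_{j+1}$ and $\pi^*$. Given $\mathcal F_{j+1}$, the law of $\pi^*$ is $\rho_{j+1}$. Each summand therefore has conditional expectation equal to the left side of Lemma 7.

Apply that lemma with $P=P^*$ whenever $P^*\in\mathcal C$, and use Lemma 5. The exceptional events cost $O(H^3\zeta)$, so
$$\mathbb E\,\Phi_j\le\tilde O\Big(H^4\sqrt{\Gamma/T_j}+H^3e^3\,\Xi/T_j\Big).$$
Since $T_j\ge T_k/2$, substituting into (10) proves the lemma. ∎

**Proof of Theorem 1.** Completing the last round can only increase the regret. The first $K$ rounds have $T=1$ and cost $\tilde O(H^4)$ in total. By Lemmas 1 and 6, each later round costs
$$\tilde O\big(H^5\sqrt{\Gamma T_k}+H^4e^3\,\Xi\big).$$

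There are $\tilde O(H^2)$ rounds. Round $k$ contains at least $HT_k$ episodes, and $T_{k+1}\le2T_k$. Hence $\sum_kT_k\le3N/H$ whenever there is more than one round. By Cauchy–Schwarz, $\sum_k\sqrt{T_k}\le\tilde O(\sqrt{HN})$.

The Bayes regret is thus $\tilde O(\sqrt{H^{11}\Gamma N}+H^6e^3\,\Xi)$ for every finitely supported prior. The minimax theorem completes the proof. ∎

## B Proof of the Regret Lower Bound

We prove one bound for each part of $\Gamma$ and take the largest.

Every construction has two absorbing states: success, with reward one, and failure, with reward zero. All other rewards are zero. Unused states and actions lead to failure. At a *coin state*, each action of the source leads to success or failure with probability $1/2$. Changing one action's success probability changes two entries.

We also use a deterministic tree with $k$ leaves, all at depth $d=\lceil\log_Ak\rceil$. It has $\lceil k/A^j\rceil$ nodes at height $j$, and so at most $2k+d\le3k$ edges. Within each construction, all coins are tossed at the same step. By the assumption on $H$, success is worth at least $H/2$. All constructions use $O(re+s)$ states.

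### B.1 The terms $A(r+s)$ and $Ae$

We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). Suppose there are $a\ge2$ Bernoulli arms and $n\ge a$ pulls. One uniformly chosen arm has mean $\frac12+\frac14\sqrt{a/n}$, and the others have mean $\frac12$. Then every learner has expected regret at least $\sqrt{an}/20$ relative to the best mean.

Take a tree with $k=\max\{\lfloor(r-2)/3\rfloor,\lfloor s/3\rfloor\}\gtrsim r+s$ leaves, all of them coin states. The rows other than tree edges span at most two dimensions. The tree edges fit either in $S$ or in the remaining rank of $L$. This is a bandit with $kA$ arms, so
$$\mathfrak R_N\gtrsim H\sqrt{A(r+s)N}.$$

Next, let $\mu$ be uniform on $m=\lfloor e/2\rfloor$ coin states. Put an independent copy of the bandit prior at each, with $a=A$ and $n=\lfloor N/m\rfloor$. Each state is visited at least $n$ times with probability at least $1/2$. Condition on the sequence of initial states, and regard observations at other states as the learner's internal randomness. Summing the bandit bound over states gives
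$$\mathfrak R_N\gtrsim Hm\sqrt{An}\gtrsim H\sqrt{AeN}.$$

### B.2 The term $r\min\{A\sqrt e,e\}$

**Construction.** Put
$$k=\Big\lfloor\frac{r-6}4\Big\rfloor,\qquad m=\Big\lfloor\frac e2\Big\rfloor,\qquad n=\Big\lceil\frac N{km}\Big\rceil,\qquad\epsilon^2=\frac{\min\{1,A/\sqrt m\}}{100\,n}.$$
Take a tree with leaves $0,1,\dots,k$. At leaf $b\ge1$, every action leads to a uniform draw from $m$ private coin states, which form *branch $b$*. Leaf $0$ leads to one private state, at which every action succeeds with probability $\frac12+\frac\epsilon4$. This source has rank at most $3(k+1)+(k+1)+2\le r$, and we take $S=0$.

Fix a learner, and let $\mathbb P_0$ be the law of its history when the target equals the source. If it spends more than $N/40$ episodes in branches $1,\dots,k$ in expectation, its regret is already $\gtrsim HN\epsilon$. Otherwise, fix a branch $b$ with at most $N/(40k)$ expected visits.

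Independently at each state of branch $b$, choose a uniform action and a uniform sign. Change that action's success probability by $\epsilon$ with that sign. This changes $2m\le e$ entries. Let $\mathbb P_1$ be the resulting mixture law.

Stop the experiment, before the next toss, as soon as branch $b$ has been entered more than $N/(2k)$ times or one of its states more than $n$ times. By the Markov and Chernoff inequalities,
$$\mathbb P_0(\text{stop})\le\frac1{20}+m\exp(-n/6)\le\frac1{10},$$
where the last step uses $N\ge Cre\log e$.

**Information in the stopped history.** Fix a state of branch $b$, and encode its outcomes as $Y=\pm1$. For each action $a$, let $\Lambda_a^\pm=\prod(1\pm2\epsilon Y)$, where the product is over that action's past tosses at this state. Put
$$Z=\sum_a(\Lambda_a^+-\Lambda_a^-)^2.$$

The prior is independent across states, so the posterior is too. Under $\mathbb P_1$, the next toss of action $a$ therefore succeeds with conditional probability $\frac12+\epsilon\beta$, where
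$$\beta=\frac{\Lambda_a^+-\Lambda_a^-}{\sum_{a'}(\Lambda_{a'}^++\Lambda_{a'}^-)}.$$
Before stopping, $1\ge\Lambda_a^+\Lambda_a^-\ge(1-4\epsilon^2)^n\ge\frac14$. Each term of the denominator is thus at least one, and $\beta^2\le Z/A^2$.

A toss of action $a$ adds $2\epsilon Y(\Lambda_a^++\Lambda_a^-)$ to $\Lambda_a^+-\Lambda_a^-$. Under $\mathbb P_0$, whichever action is chosen, the conditional mean increase of $Z$ is
$$4\epsilon^2(\Lambda_a^++\Lambda_a^-)^2\le4\epsilon^2(Z+4).$$
Let $Z_i$ be the value after the $i$th toss at this state, frozen if there are no further tosses. For $i\le n$, the recursion gives
$$\mathbb E_0Z_i\le4\big((1+4\epsilon^2)^n-1\big)\le32n\epsilon^2.$$

Since $\mathrm{kl}(\frac12,\frac12+y)\le4y^2$ for $|y|\le\frac14$, the chain rule bounds the divergence from $\mathbb P_0$ to $\mathbb P_1$, on the stopped history, by
$$mn\cdot4\epsilon^2\cdot\frac{32n\epsilon^2}{A^2}\le\frac{128}{10^4}.$$
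By Pinsker's inequality, $\mathbb P_1(\text{stop})\le0.1+0.08<\frac14$.

**Conclusion.** With $\mathbb P_1$-probability at least $1/4$, the experiment does not stop and at least half of the signs are positive. On this event, the best policy in branch $b$ succeeds with probability at least $\frac12+\frac\epsilon2$, because it can avoid every negative change. Outside the branch, the success probability is at most $\frac12+\frac\epsilon4$.

At least $N/2$ episodes then avoid branch $b$, and each incurs gaps totaling at least $H\epsilon/8$. All gaps are nonnegative, so
$$\mathfrak R_N\gtrsim HN\epsilon\gtrsim H\sqrt{N\,r\min\{A\sqrt e,e\}}.$$
Together with Section B.1, this proves Theorem 2. ∎
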